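# Short Proofs for Approximate Pareto Sets in Bi-Objective $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Arutyunova, Eube, Röglin, Schmidt, Sturm and Wargalla (NeurIPS 2024) showed how to approximate the Pareto set for many pairs of $k$-clustering objectives, each with its own metric. We give a simpler proof of their full list of approximation guarantees, including the cubic running time for two $k$-center objectives. Where they adapt or inspect sophisticated single-objective algorithms, we change the metric and call these algorithms unchanged. One elementary lemma on weighted sums replaces both their scheme for convex Pareto sets and their search over Lagrange multipliers. We need no linear program, randomized rounding or potential function. As a by-product, the factor for $k$-means combined with $k$-separation drops from $25+\epsilon$ to $13+\epsilon$ with the same subroutine.

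## 1 Introduction

A good clustering should have small clusters that lie far apart, and these two wishes can conflict.

**Example.** Split the points $0,1,\dots,10,12$ on the line into two clusters. The only way to keep the clusters at distance $2$ is to isolate $12$, which leaves diameter $10$. Cutting between $5$ and $6$ gives diameter $6$, but distance $1$.

Arutyunova et al. [1] therefore ask for a set of clusterings that approximates every trade-off between two objectives. Their main result is the list of guarantees in their Tables 2 and 3 and Theorem 51. We prove this entire list.

**Objectives.** Let $\mathcal P$ be a set of $n\ge k$ points with rational metrics $d_1,d_2$, which we scale to be integral. An *assignment* is a map $\sigma\colon\mathcal P\to\mathcal P$. Its values are the *centers*, their preimages are the *clusters*, and $|\sigma|$ is the number of centers. For a metric $d$ we consider:

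- $\mathsf{rad}(\sigma,d)=\max_x d(x,\sigma(x))$;
- $\mathsf{diam}(\sigma,d)=\max\{d(x,y):\sigma(x)=\sigma(y)\}$;
- $\mathsf{cost}_p(\sigma,d)=\sum_x d(x,\sigma(x))^p$, called $\mathsf{med}$ for $p=1$ and $\mathsf{mean}$ for $p=2$;
- $\mathsf{msr}(\sigma,d)=\sum_{c\in\sigma(\mathcal P)}\max\{d(x,c):\sigma(x)=c\}$;
- $\mathsf{sep}(\sigma,d)=\min\{d(x,y):\sigma(x)\ne\sigma(y)\}$.

The last objective is maximized and the others are minimized. As in [1], a *solution* has exactly $k$ centers, or at most $k$ if $\mathsf{msr}$ is involved. A center may lie outside its cluster, except when $\mathsf{diam}$ is combined with $\mathsf{med}$ or $\mathsf{mean}$. This exception is implicit in [1], whose proof of that case uses $\mathsf{rad}\le\mathsf{diam}$.

**Pareto sets.** Objective $f_i$ is evaluated in $d_i$. A set of solutions is an *$(\alpha_1,\alpha_2)$-approximate Pareto set* if for every solution $\sigma^*$ it has a member that is within a factor $\alpha_i$ of $\sigma^*$ in $f_i$, for both $i$. In an *$\alpha$-approximate convex Pareto set*, both factors are $\alpha$, and a convex combination of the members' objective vectors may replace the single member.

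**Single-objective algorithms.** Like [1], we use the following polynomial-time algorithms. They are the only results we import.

- Given clients and facilities in a metric space, one can open at most $k$ facilities so that the sum of the $p$-th powers of the clients' distances to their nearest open facility is within a factor $\delta_p$ of optimal. One may take $\delta_1=2.67059$ [6] and $\delta_2=9+\epsilon$ [2].
- One can cover a finite metric space by at most $k$ balls centered at its points so that the sum of the radii is within a factor $\delta_\infty$ of optimal. One may take $\delta_\infty=3+\epsilon$ [5].

Coinciding points are allowed in both. Each guarantee that uses one of these algorithms contains the corresponding single-objective problem as a special case.

**Related work on Pareto sets.** The convex Pareto sets in [1] come from a scheme of Diakonikolas [7], which treats balanced objective vectors first and then rescales. Geometric grids of weights are also standard [10, 11]. Lemma 7 is a two-dimensional form of that idea which is exact in one coordinate.

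**Related work on multi-objective clustering.** Alamdari and Shmoys [3] obtain the factors $(4,8)$ for $k$-center and $k$-median in one metric. A separation requirement is a set of must-link constraints, for which Brubach et al. [4] already give a 2-approximation for $k$-center. Their argument, those in [1] and ours all use the threshold method of Hochbaum and Shmoys [12]. For $p=1$, the metric in Lemma 5 is the expected-distance metric used for uncertain data by Guha and Munagala [9]. Lemmas 8 and 9 are the two steps of Jain and Vazirani [13], with the radius tracked as in [1]. Their presentation draws on [2] and [15].

## 2 Results

Throughout, $\epsilon\in(0,1]$ is fixed.

### 2.1 $k$-separation and a second objective

**Theorem 1.** *For $f_1=\mathsf{sep}$, approximate Pareto sets with the factors in Table 1 can be computed in polynomial time.*

Table 1: Combinations with $k$-separation.

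| $f_2$ | sep | rad, diam | med | mean | msr |
|---|---|---|---|---|---|
| in [1] | $(1,1)$ | $(1,2)$ | $(1,2+\delta_1)$ | $(1,4+4\sqrt{\delta_2}+\delta_2)$ | $(1,3+\epsilon)$ |
| here | $(1,1)$ | $(1,2)$ | $(1,2+\delta_1)$ | $(1,4+\delta_2)$ | $(1,\delta_\infty)$ |
| proof | A.1 | A.1 | A.2 | A.2 | A.2 |

**Techniques.** A bound on the separation glues the points into groups. For $\mathsf{med}$ and $\mathsf{mean}$, [1] handles groups with two nesting lemmas. For $\mathsf{msr}$ it reworks the primal-dual algorithm of [5], relying on the internal analysis of that paper. We instead make the groups points of a new metric space, so one reduction covers all three objectives. In particular, the recent randomized approximation scheme for $\mathsf{msr}$ [8] now gives the factors $(1,1+\epsilon)$ with high probability.

### 2.2 $k$-center or $k$-diameter and a minimization objective

**Theorem 2.** *Approximate Pareto sets with the factors in Table 2 can be computed deterministically in polynomial time. For the entries $(2,2)$, time $O(n^3)$ suffices.*

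Table 2: Combinations with $k$-center or $k$-diameter. The factors are those of [1].

| $f_1\backslash f_2$ | rad, diam | med | mean |
|---|---|---|---|
| rad | $(2,2)$ | $(9,6+\epsilon)$ | $(9,54+\epsilon)$ |
| diam | $(2,2)$ | $(18,6+\epsilon)$ | $(18,54+\epsilon)$ |
| proof | B.1 | B.2 | B.2 |

**Techniques.** For the entries $(2,2)$ we keep the algorithm of [1]. Its potential function and two amortization lemmas give way to one count: each new edge evicts at most one center.

For the other entries we keep the Lagrangian strategy, but treat the number of centers as a second objective and apply Lemma 7. This removes the high-precision binary search and the averaging of dual solutions. The rounding is deterministic and handles both exponents at once, whereas [1] refers to [13] for the search, the derandomization and the case of $k$-means.

### 2.3 Two $k$-median or $k$-means objectives

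**Theorem 3.** *Let $f_i=\mathsf{cost}_{p_i}$ with $p_1,p_2\in\{1,2\}$, and let $p=\max(p_1,p_2)$. A $(\delta_p+\epsilon)$-approximate convex Pareto set of size polynomial in $n$ and $1/\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$, for any fixed $\delta_p$-approximation algorithm.*

**Techniques.** Every weighted sum of the two objectives is an ordinary $k$-median or $k$-means objective in a suitable metric. So there is no need to check, as [1] does, that the algorithm of [2] tolerates mixed costs. A second application of Lemma 7 finishes the proof.

## A Proofs for Combinations with $k$-separation

In all proofs we fix the solution $\sigma^*$ to be approximated. To *guess* its radius, diameter or separation means to try all pairwise distances (and $\infty$ for the separation) and to output every solution found. The following is immediate from $\mathsf{diam}\le2\,\mathsf{rad}$.

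**Observation 4.** *If $\mathsf{rad}(\sigma,d)\le\mathsf{diam}(\sigma^*,d)$, then $f(\sigma,d)\le2f(\sigma^*,d)$ for both $f=\mathsf{rad}$ and $f=\mathsf{diam}$.*

To prove Theorem 1, guess $\tau=\mathsf{sep}(\sigma^*,d_1)$. Join $x$ and $y$ whenever $d_1(x,y)<\tau$, and call the connected components *groups*. An assignment has separation at least $\tau$ exactly if it is constant on every group. We call such assignments *admissible*. Since $\sigma^*$ is admissible, there are at least $|\sigma^*|$ groups. For the rest of Section A, all distances and objectives refer to $d=d_2$.

### A.1 $k$-separation, $k$-center and $k$-diameter

For $f_2=\mathsf{sep}$, guess $\tau'=\mathsf{sep}(\sigma^*)$ and also join the pairs with $d(x,y)<\tau'$. No edge leaves a cluster of $\sigma^*$, so at least $k$ components remain. Merge them arbitrarily into $k$ clusters and pick a center in each. This gives the entry $(1,1)$.

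For $f_2\in\{\mathsf{rad},\mathsf{diam}\}$, guess $\Delta=\mathsf{diam}(\sigma^*)$. Every group has diameter at most $\Delta$. Call two groups adjacent if their union does too. Groups in one cluster of $\sigma^*$ are adjacent, so a maximal independent set $I$ has at most $k$ groups. Extend $I$ arbitrarily to $k$ groups, and assign each of these to one of its own points. Give every other group the center of a neighbor in $I$. The radius is at most $\Delta$, and Observation 4 gives the entries $(1,2)$.

### A.2 $k$-median, $k$-means and $k$-MSR

Let $p=1,2,\infty$ for $f_2=\mathsf{med},\mathsf{mean},\mathsf{msr}$, respectively.

**Lemma 5.** *An admissible $\sigma$ with $|\sigma|\le k$ and $f_2(\sigma)\le\delta_pf_2(\sigma^*)$ can be computed in polynomial time.*

*Proof.* An *item* is a labeled copy of a nonempty subset of $\mathcal P$. Each item has distance $0$ from itself. For distinct items $A,B$, possibly copies of the same set, let
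$$D(A,B)=\Big(\frac1{|A||B|}\sum_{x\in A,\,y\in B}d(x,y)^p\Big)^{1/p},$$
which is read as $\max_{x\in A,y\in B}d(x,y)$ for $p=\infty$. This is the $L^p$-norm of the distance between independent uniform points of $A$ and $B$. So the triangle inequalities for $d$ and for the norm imply the one for $D$.

For $p\in\{1,2\}$, take the singletons $\{c\}$, $c\in\mathcal P$, as facilities, and take $|G|$ copies of each group $G$ as clients. The copies of $G$ share a nearest open facility, and serving them from $\{c\}$ costs exactly $\sum_{x\in G}d(x,c)^p$. This instance is therefore the problem of finding a cheapest admissible assignment with at most $k$ centers. Apply the $\delta_p$-approximation.

For $p=\infty$, take the singletons and $k+1$ copies of each group. The centers and radii of $\sigma^*$ give a cover of this space. Hence we can compute a cover by at most $k$ balls whose radii sum to at most $\delta_\infty\mathsf{msr}(\sigma^*)$. For each ball, with center item $B$ and radius $r$, fix a point $b\in B$. Every group $G$ has a copy that is not the center of a ball. If this copy lies in the ball $(B,r)$, then $d(x,b)\le D(G,B)\le r$ for all $x\in G$, and we assign $G$ to $b$. The resulting assignment costs no more than the cover. ∎

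This settles $\mathsf{msr}$. For the other two objectives we still need exactly $k$ nonempty clusters, and the next lemma completes the proof of Theorem 1.

**Lemma 6.** *For $p\in\{1,2\}$, an admissible $\sigma$ with $|\sigma|\le k$ can be turned in polynomial time into an admissible solution, at an extra cost of at most $2^p\,\mathsf{cost}_p(\sigma^*)$.*

*Proof.* While $|\sigma|<k$, some group $G$ contains no center. Reassign it to the point $z\in G$ minimizing $\sum_{x\in G}d(x,z)^p$. This raises $|\sigma|$ by at most one. Now $G$ contains its own center and is never chosen again, so the process ends with $|\sigma|=k$.

Let $c$ be the center of $G$ in $\sigma^*$. The point $z'\in G$ nearest to $c$ satisfies $d(x,z')\le2d(x,c)$ for all $x\in G$. So each reassigned group costs at most $2^p$ times its cost in $\sigma^*$. ∎

*Remark.* If the subroutine only handles instances whose clients and facilities coincide, the factors of [1] still follow by the nesting idea of [14]. Run it on $\mathcal P$ to get centers $C$, give each group its best center in $C$, and apply the process of Lemma 6. The point of $C$ nearest to $\sigma^*(x)$ is within $2d(x,\sigma^*(x))+d(x,C)$ of $x$, and so is the point $z'$ above. Minkowski's inequality gives the factor $(2+\delta_p^{1/p})^p$.

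## B Proofs for Two Minimization Objectives

Here it suffices to find assignments with *at most* $k$ centers. We can then add centers until there are $k$, and assign every center to itself. This increases none of $\mathsf{rad}$, $\mathsf{med}$ and $\mathsf{mean}$ in either metric, and we only bound diameters through radii.

### B.1 Two $k$-center or $k$-diameter objectives

Let $G(a,b)$ be the graph on $\mathcal P$ that joins distinct points $x,y$ if $d_1(x,y)\le a$ and $d_2(x,y)\le b$. The thresholds $a$ and $b$ range over the sorted values of $d_1$ and $d_2$, including $0$. We maintain a maximal independent set $I$ of $G(a,b)$. Start with the largest $a$, with $b=0$ and with $I=\mathcal P$, and repeat:

1. If $|I|\le k$, output an assignment that fixes $I$ and sends every other point to a neighbor in $I$, and lower $a$ to the next value. Otherwise raise $b$ to the next value. Stop if the required value does not exist.
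2. Update the graph. Whenever a new edge has both ends in $I$, evict one of them. Then, while some point outside $I$ has no neighbor in $I$, insert it into $I$.

**Guarantee.** Let $a^*=\mathsf{diam}(\sigma^*,d_1)$ and $b^*=\mathsf{diam}(\sigma^*,d_2)$. If $a\ge a^*$ and $b=b^*$, the $k$ clusters of $\sigma^*$ are cliques, so $|I|\le k$ and step 1 takes its first branch. Thus the algorithm can neither stop nor move below $a^*$ before it outputs an assignment with $a=a^*$ and $b\le b^*$. Its radii are at most $a^*$ and $b^*$, and Observation 4 gives the factors $(2,2)$.

**Running time.** There are $O(n^2)$ rounds. Each pair enters and leaves the graph at most once, and the sorted lists of pairs supply these changes. Each entering edge causes at most one eviction. Since $I$ starts as $\mathcal P$, there are no more insertions than evictions. So $I$ changes $O(n^2)$ times.

Store each point's neighbors in $I$ in a doubly linked list, with an $n\times n$ table of pointers into the lists. An edge update then takes time $O(1)$. A change of $I$, a search for an insertable point and an output each take time $O(n)$. The total is $O(n^3)$. ∎

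### B.2 $k$-center or $k$-diameter with $k$-median or $k$-means

We begin with the lemma on weighted sums. For an integer $U\ge1$ and a rational $\eta\in(0,1]$, define
$$\lambda_t=\frac{(1+\eta)^t}{2U}\qquad(t=0,\dots,T),$$
where $T=O(\eta^{-1}\log 2U)$ is the first index with $\lambda_T>U$.

**Lemma 7.** *Let $X,Y\le U$ and $x_t,y_t$ be nonnegative integers with $x_t+\lambda_ty_t\le X+\lambda_tY$ for all $t$. Then $x_0\le X$. If $y_0>Y$, there is an index $t\ge1$ with $u:=Y-y_t\ge0$ and $v:=y_{t-1}-Y>0$, and $\theta=v/(u+v)$ satisfies*
$$\theta x_t+(1-\theta)x_{t-1}\le(1+\eta)X,\qquad\theta y_t+(1-\theta)y_{t-1}=Y.$$

*Proof.* The two extreme weights give $x_0\le X+\frac12$ and $y_T<Y+1$. By integrality, $x_0\le X$ and $y_T\le Y$. If $y_0>Y$, let $t$ be the first index with $y_t\le Y$, and put $\lambda=\lambda_{t-1}$. Then
$$\frac{x_t}{1+\eta}\le X+\lambda u,\qquad\frac{x_{t-1}}{1+\eta}\le x_{t-1}\le X-\lambda v.$$
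Both claims follow from $\theta u=(1-\theta)v$. ∎

Now fix $p\in\{1,2\}$, write $\mathsf{cost}(\sigma)=\mathsf{cost}_p(\sigma,d_2)$, and guess $R=\mathsf{rad}(\sigma^*,d_1)$. Radii refer to $d_1$.

**Lemma 8.** *For every rational $\lambda>0$ one can compute in polynomial time an assignment $\sigma$ of radius at most $3R$ with*
$$\mathsf{cost}(\sigma)+\lambda|\sigma|\le3^p\,\mathsf{cost}(\sigma^*)+\lambda k.$$

*Proof.* Let $\mu=\lambda/3^p$. Put $c_{ij}=d_2(i,j)^p$ if $d_1(i,j)\le R$, and $c_{ij}=\infty$ otherwise. Every point $j$ has a budget $\alpha_j$ that grows from $0$ at unit speed. A point $i$ becomes *tight* when $\sum_j(\alpha_j-c_{ij})^+$ reaches $\mu$. The budget $\alpha_j$ stops as soon as $\alpha_j\ge c_{ij}$ for some tight $i$, which we call $w(j)$. Since $c_{jj}=0$, every budget stops. The process has at most $2n$ tightening and stopping events and can be simulated in polynomial time.

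For the final budgets let $N_i=\{j:\alpha_j>c_{ij}\}$. If $i$ is tight, every budget in $N_i$ stopped no later than the time at which $i$ became tight. Hence
$$\sum_j(\alpha_j-c_{ij})^+\le\mu\ \text{ for all }i,\qquad\alpha_{j'}\le\alpha_j\ \text{ for all }j'\in N_{w(j)}.\tag{1}$$
Summing the first inequality over the centers of $\sigma^*$ gives
$$\sum_j\alpha_j\le\mathsf{cost}(\sigma^*)+k\mu.\tag{2}$$

Choose a maximal set $C$ of tight points whose sets $N_i$ are pairwise disjoint. Assign $N_i$ to $i$ for each $i\in C$. By tightness,
$$\lambda+\sum_{j\in N_i}c_{ij}\le3^p\Big(\mu+\sum_{j\in N_i}c_{ij}\Big)=3^p\sum_{j\in N_i}\alpha_j.$$
For any remaining $j$, the set $N_{w(j)}$ is nonempty. By maximality it shares a point $j'$ with some $N_i$, $i\in C$, and we assign $j$ to $i$. By (1), each step of the walk $j,w(j),j',i$ has $c$-value at most $\alpha_j$. Thus $d_1(i,j)\le3R$ and $d_2(i,j)^p\le3^p\alpha_j$.

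In total $\mathsf{cost}(\sigma)+\lambda|\sigma|\le3^p\sum_j\alpha_j$, and (2) finishes the proof. ∎

**Lemma 9.** *Let $\sigma_1,\sigma_2$ have radius at most $3R$ and costs $K_1,K_2$. Suppose that $|\sigma_1|=k-u$ and $|\sigma_2|=k+v$ with $u\ge0$ and $v>0$, and let $\theta=v/(u+v)$. One can compute in polynomial time an assignment with at most $k$ centers, radius at most $9R$, and cost at most $2\cdot3^{p-1}(\theta K_1+(1-\theta)K_2)$.*

*Proof.* If $\theta\ge\frac12$, take $\sigma_1$. Otherwise let $a_j=d_2(j,\sigma_1(j))$ and $b_j=d_2(j,\sigma_2(j))$. In each cluster of $\sigma_1$ choose a *representative* $r$ minimizing $a_r+b_r$, and call $\sigma_2(r)$ the *backup* of every point $j$ in that cluster. The walk $j,\sigma_1(j),r,\sigma_2(r)$ has $d_1$-length at most $9R$ and $d_2$-length $a_j+a_r+b_r\le2a_j+b_j$. So moving $j$ from $\sigma_2(j)$ to its backup adds at most $e_j=(2a_j+b_j)^p-b_j^p\ge0$ to the cost.

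At least $u+v$ clusters of $\sigma_2$ contain no representative. Among them, dissolve the $v$ clusters with the smallest sums of $e_j$, sending their points to their backups. No backup is closed, so $k$ centers remain. The cost is at most
$$K_2+\theta\sum_je_j=(1-\theta)K_2+\theta\sum_j(2a_j+b_j)^p\le(1-\theta)K_2+3^{p-1}\theta(2K_1+K_2),$$
by convexity. The claim follows from $\theta\le1-\theta$. ∎

*Proof of the remaining entries of Theorem 2.* Let $M\ge1$ be an integer bound on all distances, $U=9nM^2$ and $\eta=\epsilon/54$. Run Lemma 8 for each $\lambda_t$, and let $x_t$ be the resulting cost and $y_t$ the number of centers. Lemma 7 applies with $X=3^p\,\mathsf{cost}(\sigma^*)$ and $Y=k$.

If $y_0\le k$, the assignment for $\lambda_0$ suffices. Otherwise take the first $t$ with $y_t\le k$, and apply Lemma 9 to the assignments for $\lambda_t$ and $\lambda_{t-1}$. The radius is at most $9R$, and the cost is at most $2\cdot3^{2p-1}(1+\eta)\,\mathsf{cost}(\sigma^*)$. This factor is at most $6+\epsilon$ for $p=1$ and $54+\epsilon$ for $p=2$.

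For $f_1=\mathsf{diam}$, the same solution has diameter at most $18R\le18\,\mathsf{diam}(\sigma^*,d_1)$. ∎

### B.3 Two $k$-median or $k$-means objectives

*Proof of Theorem 3.* For $\lambda>0$ let
$$D_\lambda=\big(d_1^{p_1}+\lambda d_2^{p_2}\big)^{1/p}.$$
The square root of a metric is a metric, so $d_1^{p_1/p}$ and $\lambda^{1/p}d_2^{p_2/p}$ are metrics. Their pointwise $\ell_p$-norm $D_\lambda$ is then a metric too, and
$$\mathsf{cost}_p(\sigma,D_\lambda)=f_1(\sigma)+\lambda f_2(\sigma).$$

We may assume that $\delta_p$ is rational. Multiply all distances by its denominator, so that $X=\delta_pf_1(\sigma^*)$ and $Y=\delta_pf_2(\sigma^*)$ are integers. They are at most $U=\lceil\delta_pnM^2\rceil$, where $M\ge1$ bounds the scaled distances. Run the $\delta_p$-approximation in each metric $D_{\lambda_t}$. The resulting objective vectors $(x_t,y_t)$ satisfy the hypothesis of Lemma 7, for every $\sigma^*$. So these $T+1$ solutions form a $(1+\eta)\delta_p$-approximate convex Pareto set.

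It remains to make the size independent of $M$. Each nonzero value of $f_1$ lies in $[c,nc]$, where $c$ is its largest summand, and there are at most $n^2$ possible values of $c$. Hence the values of $f_1$ meet only $O(n^2\eta^{-1}\log 2n)$ of the intervals $[(1+\eta)^i,(1+\eta)^{i+1})$. For each interval, and for the value $0$, keep only one computed solution, with smallest $f_2$. This loses another factor $1+\eta$. For $\eta=\epsilon/(3\delta_p)$ we have $(1+\eta)^2\delta_p\le\delta_p+\epsilon$. ∎
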